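\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Alive}{\mathrm{Alive}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Estat}{E_{\mathrm{stat}}}
\newcommand{\ph}{\varphi}
\newcommand{\av}{\overline{\varphi}}

\title{Exact Algorithms for Fractional Cloud Service Allocation\\
on Identical Machines under Energy Costs and Reliability Fines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cloud provider spreads one service, with fractional loads, over $m$ identical machines whose failures do not depend on the loads. A load $x$ consumes dynamic energy $x^\alpha$, and a fine is due if the surviving load is below the demand. Evaluating the failure probability of an allocation is $\#P$-hard. We show that for $\alpha\ge2$ the sum of the energy and the expected fine can nevertheless be minimized exactly, for every $m$ and every fine. If failures are independent and equally likely, every optimal allocation has equal nonzero loads, and one is found in $O(m^2)$ arithmetic operations. If failures are only exchangeable, some machines may in addition host the whole service, and $O(m^3)$ operations suffice. Under a constraint on the failure probability, a lottery between two such allocations is optimal among randomized allocations.

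These results follow from a sharp inequality: loads smaller than the demand can be replaced by one random common load, with the same failure probability and no greater expected energy. This holds for all allocations if and only if $\alpha\ge\beta$, where $\beta\approx1.913$ solves $\zeta(\beta)+2^{-\beta}=2$.
\end{abstract}

\section{Introduction}

\subsection{The Price of Reliability in Cloud Computing}

A provider protects a service against machine failures by running more of it than the client needs. The extra load costs energy, and under frequency scaling this cost grows like a power $\alpha\ge2$ of the load of each machine. Beaumont, Duchon and Renaud-Goud~\cite{BDR} asked what a given level of reliability costs, so that the provider can attach a price to each fine that it agrees to pay in case of failure. They proved that equal loads are asymptotically optimal as the number of machines grows. They also gave a small instance where unequal loads do better, and asked how heterogeneous an optimum can be.

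An exact answer has to get around the fact that the reliability of a given allocation is $\#P$-hard to compute~\cite{BEL}. The later paper~\cite{BER} shows that equal loads are dominant in a relaxed problem where the surviving load is approximated by a Gaussian variable. The case $\alpha=1$ is also known as distributed storage allocation. There, Leong, Dimakis and Ho~\cite{LDH} describe irregular optima and obtain asymptotic results and special cases, and Daskalakis et al.~\cite{DDDMS} give an approximation scheme with additive error on the probability.

In this paper we compute exactly the least cost of a contract with a given fine, in the fractional model of~\cite{BDR} with identical machines. With independent failures, no heterogeneous allocation is optimal for any fine. We also solve the problem for every exchangeable failure law, which allows for instance common shocks or an uncertain failure rate. When the contract bounds the failure probability instead, we find the optimal randomized allocation. For deterministic allocations under such a bound, we identify the optimum at an explicit family of reliability levels, but not at all levels.

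\subsection{Notations}

Loads are measured in units of the demand. An \emph{allocation} $A$ consists of a set $\On$ of switched-on machines, among $m$, and of real loads $a_j\ge0$ that vanish outside $\On$. Its energy and its failure probability are
\[
E(A)=\Estat\,|\On|+\sum_j\ph(a_j),\qquad
F(A)=\Prob\Big(\sum_{j\in\Alive}a_j<1\Big).
\]
Here $\Estat\ge0$, and the model of~\cite{BDR} is $\ph(x)=x^\alpha$ in a suitable unit of energy. The law of the set $\Alive$ of surviving machines does not depend on $A$. Failures are \emph{exchangeable} if this law is invariant under permutations of the machines. We call them \emph{independent} if the machines fail independently with a common probability $f\in(0,1)$, and we then write $p=1-f$. We consider three problems.
\begin{itemize}
\item $\textsc{BestCost}(\Lambda)$: given a fine $\Lambda\ge0$, minimize $E(A)+\Lambda F(A)$.
\item $\textsc{BestEnergy}(\Rel)$, from~\cite{BDR}: minimize $E(A)$ subject to $F(A)\le\Rel$.
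\item $\textsc{RandEnergy}(\Rel)$: draw $A$ at random, independently of the failures, so as to minimize $\E\,E(A)$ subject to $\E\,F(A)\le\Rel$.
\end{itemize}
Each has a \emph{no-shutdown} variant, in which all machines are on. Unless stated otherwise, our results cover both variants.

An allocation is \emph{homogeneous} if its nonzero loads are equal. A \emph{full replica} is a machine with load $1$. The \emph{canonical} allocation $\C(h,\ell,k)$ switches on $h$ full replicas and $\ell$ machines with load $1/k$, where $k\in\{2,\dots,\ell\}\cup\{\infty\}$ and $1/\infty=0$.

Let $\beta>1$ be the root of $\zeta(\beta)+2^{-\beta}=2$, that is,
\begin{equation}\label{eq:beta}
2^{1-\beta}+\sum_{s\ge3}s^{-\beta}=1.
\end{equation}
By convexity, for $x>1$,
\begin{equation}\label{eq:tail}
\frac{N^{1-x}}{x-1}+\frac{N^{-x}}2\le\sum_{s\ge N}s^{-x}\le\frac{(N-1/2)^{1-x}}{x-1}.
\end{equation}
So the left side of~\eqref{eq:beta}, which decreases with the exponent, is above $1.01$ at $1.9$ and below $0.997$ at $1.92$. Hence $1.9<\beta<1.92$.

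We call $\ph$ \emph{admissible} if $\ph(x)=\psi(x^\beta)$, where $\psi:[0,\infty)\to[0,\infty)$ is convex and nondecreasing and $\psi(0)=0$. All powers $x^\alpha$ with $\alpha\ge\beta$ are admissible, and so are their nonnegative combinations. An admissible $\ph$ is convex and satisfies $\ph(\theta x)\le\theta^\beta\ph(x)$ for $0\le\theta\le1$. Moreover, $x\mapsto\ph(tx)$ is admissible for every $t>0$.

For $a\in[0,\infty)^n$ we write $\av(a)=\frac1n\sum_j\ph(a_j)$, and $a^{-j}$ for the vector $a$ without its $j$th entry. Read the entries of $a$ in a uniformly random order. We denote by $\tau_t(a)$ the number of entries read when their sum first reaches $t$, with $\tau_t(a)=\infty$ if it never does, and we put $\tau=\tau_1$. Finally, $z_+=\max(z,0)$ and $d_s=s^{-\alpha}-(s+1)^{-\alpha}$.

\subsection{Methodology}

We compare an arbitrary allocation with the output of the following procedure.
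\begin{quote}
\textsc{Equalize}. Lower to $1$ all loads above $1$. Let $a$ list the loads smaller than $1$ on switched-on machines. Draw $k=\tau(a)$, and replace each of these loads by $1/k$.
\end{quote}
The output is canonical. That the failure probability is preserved is classical. Up to reindexing, the law of $\tau(a)$ is Samaniego's \emph{signature}~\cite{Sam}, which expresses the reliability of a system with exchangeable components as a mixture of reliabilities of $k$-out-of-$n$ systems; see~\cite{MMW}. Dugas and Samaniego~\cite{DS} used signatures for optimal design, and found that mixtures of two $k$-out-of-$n$ systems suffice. In their setting, the cost of a system is by definition a linear function of its signature.

Energy depends on the loads and is not determined by the signature. Our main contribution is to prove that \textsc{Equalize} does not increase it in expectation. The standard route loses a constant. If $S_s$ is the sum of the first $s$ entries read, then $1/\tau\le\max_sS_s/s$, and Doob's inequality for the reversed martingale $S_s/s$ gives a factor $(\alpha/(\alpha-1))^\alpha$, which is $4$ for $\alpha=2$. Exact optimization needs the factor $1$. We obtain it by deleting machines one at a time and keeping track of those that have become indispensable.

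\subsection{Motivating example}

Take the instance of~\cite{BDR} in its original units: ten machines, $f=0.1$, a demand of $20$, $\Rel=4.5\cdot10^{-6}$, $\alpha=2$ and no static energy. The allocation exhibited there has two loads $10$ and eight loads $5$, and consumes $400$. In a random order, the demand is reached after $2$, $3$ or $4$ machines, with probabilities $1/45$, $23/45$ and $21/45$. \textsc{Equalize} gives all machines the load $10$, $20/3$ or $5$ with these probabilities. The failure probability is unchanged, and the expected energy drops to about $366$. Whatever the fine, one of these three homogeneous allocations is therefore strictly cheaper than the heterogeneous one.

\subsection{Outline of the Paper}

Section~\ref{sec:frac} proves the main inequality (Theorem~\ref{th:main}) and the reduction to canonical allocations (Theorem~\ref{th:eq}). Section~\ref{sec:struct} describes all optima of \textsc{BestCost} for $\alpha>\beta$ (Theorem~\ref{th:struct}), and shows that the reduction fails for $1\le\alpha<\beta$ (Theorem~\ref{th:sharp}). Section~\ref{sec:alg} draws the consequences for the three problems.

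\section{Fractional Allocations on a Given Set of Machines}\label{sec:frac}

\subsection{Preliminary inequalities}

\begin{lemma}\label{lem:many}
Let $\ph$ be admissible, let $c\ge2$ and $\ell\ge1$ be integers, and put $n=c+\ell$. If $x,y\ge0$ and $cx+(\ell-1)y\ge1$, then
\[
(c-1)\ph(x)+\ell\ph(y)\ge(n-1)\ph(1/n).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality for $\psi$, it is enough to treat $\ph(x)=x^\beta$. Let $q=\beta/(\beta-1)$, so that $2<q<2.12$. H\"older's inequality gives
\[
(c-1)x^\beta+\ell y^\beta\ge H^{-\beta/q},\qquad
H=(c-1)\Big(1+\frac1{c-1}\Big)^q+\ell\Big(1-\frac1\ell\Big)^q .
\]
It remains to show that $H\le n^q(n-1)^{1-q}$. Put $\eta(v)=v((1+1/v)^q-1)$. As $(1-1/\ell)^q\le(1-1/\ell)^2$, it suffices that
\[
\eta(c-1)-(2-1/\ell)\le\eta(n-1).
\]
The function $\eta$ is decreasing and exceeds $q>2$, and we have $\eta(1)<3.5$ and $2.5<\eta(2)<3$. If $\ell\ge2$ or $c\ge3$, the left side is below $2$. If $\ell=1$ and $c=2$, it is below $2.5<\eta(2)$.
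\end{proof}

For an integer $u\ge2$, define
\[
T_u(y)=\sum_{s>u}(s^{-\beta}-y^\beta)_+,\qquad
G_u(y)=(1-(u-1)y)^\beta+(u-1)y^\beta-u^{1-\beta},
\]
the first for $y\ge0$ and the second for $0\le y\le1/(u-1)$. We will also use
\begin{equation}\label{eq:r}
\Big(\frac{r+1}2\Big)^\beta\ge r\qquad(r=1,2,\dots).
\end{equation}
This is an equality for $r=1$. It holds for $r=2$ because $1.5^{1.9}>2$, and $(r+1)^\beta/r$ increases for $r\ge2$.

\begin{lemma}\label{lem:TG}
\textup{(i)} $T_u(y)\le G_u(y)$ for $u\ge2$ and $0\le y\le1/(u-1)$.

\textup{(ii)} $T_{r+1}(t\,r^{-1/\beta})\le G_2(t)$ for integers $r\ge1$ and $0\le t\le1$.
\end{lemma}

\begin{proof}
The $u$ numbers $1-(u-1)y,y,\dots,y$ lie in $[0,1]$ and have mean $1/u$. Their squared deviations from the mean add up to $\frac{u-1}u(1-uy)^2$. The second derivative of $x^\beta$ is at least $\beta(\beta-1)>1.71$ on $(0,1]$, so
\begin{equation}\label{eq:G}
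G_u(y)\ge0.42\,(1-uy)^2\qquad(u\ge2).
\end{equation}
If $y\ge1/u$ then $T_u(y)=0$. Otherwise put $z=1-uy$. Using $\beta<2$ in the last step,
\begin{align*}
T_u(y)&\le\int_u^\infty(s^{-\beta}-y^\beta)_+\,ds
=\beta u^{1-\beta}\int_{uy}^1v^{\beta-2}(1-v)\,dv\\
&=\beta u^{1-\beta}z^2\int_0^1(1-z\xi)^{\beta-2}\xi\,d\xi
\le\frac{u^{1-\beta}}{\beta-1}\,z^2 .
\end{align*}
Since $3^{-0.9}/0.9<0.42$, we obtain
\begin{equation}\label{eq:T}
T_u(y)\le0.42\,(1-uy)_+^2\qquad(u\ge3).
\end{equation}
Inequalities~\eqref{eq:G} and~\eqref{eq:T} give (i) for $u\ge3$. They also give (ii) for $r\ge2$, because $(r+1)r^{-1/\beta}\ge2$ by~\eqref{eq:r}.

In both statements, the remaining case is $T_2\le G_2$. It amounts to
\[
2^{1-\beta}+\sum_{s=3}^ns^{-\beta}\le(1-y)^\beta+(n-1)y^\beta
\qquad(n\ge2,\ 0\le y\le1).
\]
For $n=2$ this is convexity. For $n\ge3$ the right side is at least $(1-y)^2+(n-1)y^2\ge1-1/n$. By~\eqref{eq:beta}, the left side equals $1-\sum_{s>n}s^{-\beta}$. Finally,~\eqref{eq:tail} and $(n+1)^{0.08}\ge4^{0.08}>1.11$ give
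\[
\sum_{s>n}s^{-\beta}\ge\sum_{s>n}s^{-1.92}\ge\frac{1.2}{n+1}+\frac{0.55}{(n+1)^2}\ge\frac1n .
\]
The last inequality is $0.2n^2-0.25n-1\ge0$, which holds for $n\ge3$.
\end{proof}

For $2\le u\le n$, let
\[
g_n(u)=\sum_{i=1}^n\ph\Big(\frac1{\max(i,u)}\Big)=u\,\ph(1/u)+\sum_{s=u+1}^n\ph(1/s).
\]

\begin{lemma}\label{lem:one}
Let $\ph$ be admissible, $0\le t\le1$ and $1\le r\le n-1$. Then
\begin{align}
g_n(r+1)&\le\ph(1-t)+(n-1)\,\ph(t/r),\label{eq:g1}\\
\frac1r\sum_{u=2}^{r+1}g_n(u)&\le\ph(1-t)+(n-1)\,\ph(t)/r.\label{eq:g2}
\end{align}
\end{lemma}

\begin{proof}
Let $\lambda_u\ge0$ be a subgradient of $\psi$ at $u^{-\beta}$. Convexity and monotonicity give
\begin{align}
\lambda_uG_u(y)&\le\ph(1-(u-1)y)+(u-1)\ph(y)-u\ph(1/u),\label{eq:s1}\\
\ph(1/s)&\le\ph(y)+\lambda_u(s^{-\beta}-y^\beta)_+\qquad(s>u).\label{eq:s2}
\end{align}
For~\eqref{eq:g1}, take $u=r+1$ and $y=t/r$. Sum~\eqref{eq:s2} over $u<s\le n$, then apply Lemma~\ref{lem:TG}(i) and~\eqref{eq:s1}.

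The left side of~\eqref{eq:g2} equals
\[
\frac2r\sum_{s=2}^{r+1}(s-1)\ph(1/s)+\sum_{s=r+2}^n\ph(1/s).
\]
By~\eqref{eq:r}, $(s-1)\ph(1/s)\le(s-1)(2/s)^\beta\ph(1/2)\le\ph(1/2)$, so the first term is at most $2\ph(1/2)$. For the second, use~\eqref{eq:s2} with $u=2$ and $y=tr^{-1/\beta}$, for which $\ph(y)\le\ph(t)/r$. By Lemma~\ref{lem:TG}(ii) and~\eqref{eq:s1}, this term is at most
\[
\frac{n-1-r}r\,\ph(t)+\lambda_2G_2(t)\le\frac{n-1}r\,\ph(t)+\ph(1-t)-2\ph(1/2).
\]
Adding the two bounds proves~\eqref{eq:g2}.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{th:main}
Let $\ph$ be admissible, $t>0$ and $a\in[0,t)^n$. Then
\begin{equation}\label{eq:main}
\frac1n\sum_{j=1}^n\ph(a_j)\ \ge\ \E\,\ph\Big(\frac t{\tau_t(a)}\Big).
\end{equation}
If $\ph(x)=x^\alpha$ with $\alpha>\beta$, equality holds only if all entries equal $t/k$ for one $k\in\{2,\dots,n\}\cup\{\infty\}$.
\end{theorem}

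\begin{proof}
We use induction on $n$, for all $t$ and $\ph$ at once. By rescaling, it is enough to carry out the induction step at level $1$. If $\sum_ja_j<1$, the right side vanishes; this covers $n=1$. So let $n\ge2$ and $\sum_ja_j\ge1$.

Call an entry \emph{critical} if the other entries do not reach the level, and let $c$ be the number of critical entries. Condition on the entry $j$ that is read last. If it is critical, then $\tau(a)=n$. Otherwise $\tau(a)$ has the law of $\tau(a^{-j})$. The induction hypothesis gives
\[
n\,\E\,\ph(1/\tau(a))\le c\,\ph(1/n)+\sum_{j\text{ not critical}}\av(a^{-j}).
\]
Since $\sum_j\av(a^{-j})=n\av(a)$, we are done whenever
\begin{equation}\label{eq:crit}
\sum_{j\text{ critical}}\av(a^{-j})\ge c\,\ph(1/n).
\end{equation}

\emph{The case $c\ne1$.} For $c=0$,~\eqref{eq:crit} is trivial, and for $c=n$ it is Jensen's inequality. Let $2\le c<n$ and $\ell=n-c$. Let $x$ be the mean of the critical entries and $y$ the mean of the others. Averaging $\sum_ia_i-a_j\ge1$ over the noncritical $j$ gives $cx+(\ell-1)y\ge1$. The left side of~\eqref{eq:crit} is
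\[
\frac1{n-1}\Big((c-1)\sum_{j\text{ critical}}\ph(a_j)+c\sum_{j\text{ not critical}}\ph(a_j)\Big)
\ge\frac c{n-1}\big((c-1)\ph(x)+\ell\ph(y)\big),
\]
and Lemma~\ref{lem:many} yields~\eqref{eq:crit}.

\emph{The case $c=1$.} Here we prove~\eqref{eq:main} directly. Say that $a_1$ is critical, and write $a_1=1-t$, where now $0<t<1$. The sum reaches $1$ exactly when $a_1$ has been read and the other entries read add up to at least $t$. The position $P$ of $a_1$ is uniform on $\{1,\dots,n\}$ and independent of the relative order of the other entries, and $\tau(a)=\max(P,\tau_t(a^{-1})+1)$. Hence
\[
n\,\E\,\ph(1/\tau(a))=\E\,g_n(\tau_t(a^{-1})+1).
\]
It therefore suffices to prove the following, and to apply it to $b=a^{-1}$. For every $1\le r\le n-1$ and every $b\in[0,\infty)^r$ with sum at least $t$,
\begin{equation}\label{eq:claim}
\E\,g_n(\tau_t(b)+1)\le\ph(1-t)+(n-1)\,\av(b).
\end{equation}
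Note that $b$ may have entries at or above the level $t$. We prove~\eqref{eq:claim} by induction on $r$, with $n$ and $t$ fixed. There are three possibilities.
\begin{itemize}
\item All entries of $b$ are below $t$. Apply~\eqref{eq:g1} with $\tau_t(b)$ in place of $r$ and take expectations. Then apply~\eqref{eq:main} to $b$, which has fewer than $n$ entries.
\item Some $b_i\ge t$, and the other entries add up to less than $t$. Then $\tau_t(b)$ is the position of $b_i$, which is uniform on $\{1,\dots,r\}$. Also $\av(b)\ge\ph(t)/r$. So~\eqref{eq:claim} follows from~\eqref{eq:g2}. This covers $r=1$.
\item Some $b_i\ge t$, and the other entries add up to at least $t$. Then every $b^{-j}$ has sum at least $t$. By conditioning on the last entry read, each side of~\eqref{eq:claim} is the average over $j$ of its value at $b^{-j}$, and the induction on $r$ applies.
\end{itemize}
This completes the proof of~\eqref{eq:main}.

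\emph{Equality.} Take the level to be $1$, and let $\gamma=\alpha/\beta>1$. We have
\[
x^\alpha=\gamma(\gamma-1)\int_0^\infty(x^\beta-v)_+\,v^{\gamma-2}\,dv .
\]
Each function $(x^\beta-v)_+$ is admissible, and both sides of~\eqref{eq:main} for this function are continuous in $v$. Equality for $x^\alpha$ thus forces equality for every $v>0$. Let $M$ be the largest entry and $i$ its multiplicity. If $M=0$ we are done. Otherwise, since $1/\tau(a)\le M$, taking $v$ just below $M^\beta$ shows that $\Prob(1/\tau(a)=M)=i/n$. So $M=1/k$ for an integer $2\le k\le n$. The event $\tau(a)=k$ requires the first two entries read to equal $M$. Hence $\frac in\le\frac{i(i-1)}{n(n-1)}$, which gives $i=n$.
\end{proof}

\subsection{Upper bound -- \textsc{Equalize}}

The lower bound~\eqref{eq:main} is attained by a random allocation with the same reliability.

\begin{theorem}\label{th:eq}
For every allocation $A$, \textsc{Equalize} returns a random canonical allocation $A^*$ on the same switched-on machines such that
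\[
\E\,F(A^*)=F(A)\qquad\text{and}\qquad\E\,E(A^*)\le E(A),
\]
simultaneously for all exchangeable failure laws and all admissible $\ph$.
\end{theorem}

\begin{proof}
Let $a$ list the $\ell$ loads below $1$ on switched-on machines. The case $\ell=0$ is clear. The energy bound is Theorem~\ref{th:main} applied to $a$.

If a machine with load at least $1$ survives, both $A$ and $A^*$ meet the demand. Condition on the event that none does and that exactly $s$ of the $\ell$ other machines survive. By exchangeability these form a uniformly random $s$-subset, so $A$ succeeds with probability $\Prob(\tau(a)\le s)$. The allocation $A^*$ succeeds exactly when the value $k$ drawn by \textsc{Equalize} is at most $s$, which has the same probability.
\end{proof}

Since $1/\tau(a)\le\max_ja_j$, \textsc{Equalize} also respects any common bound on the capacity of the machines.

\section{Structure of Optimal Allocations}\label{sec:struct}

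\subsection{Does any fine justify unequal loads?}

Theorem~\ref{th:eq} shows that \textsc{BestCost} has a canonical optimum. For the usual energy functions we can say more.

\begin{theorem}\label{th:struct}
Let $\ph(x)=x^\alpha$ with $\alpha>\beta$, for instance $\alpha\ge2$. For all $m$, $\Estat$ and $\Lambda$:
\begin{enumerate}
\item[\textup{(i)}] under exchangeable failures, every optimum of $\textsc{BestCost}(\Lambda)$ is canonical;
\item[\textup{(ii)}] under independent failures, every optimum is moreover homogeneous.
\end{enumerate}
\end{theorem}

\begin{proof}
\textsc{Equalize} cannot decrease the expected energy of an optimum. So no load exceeds $1$, and the loads below $1$ give equality in Theorem~\ref{th:main}. This proves (i).

For (ii), suppose that $\C(h,\ell,k)$ is optimal with $h\ge1$ and $2\le k\le\ell$. Then $\Lambda>0$.

First let $k=2$, and put $n=h+\ell$. With $i$ full replicas and $n-i$ loads $1/2$, the failure probability is $f^n+(n-i)pf^{n-1}$. The cost is thus affine in $i\in\{0,\dots,n\}$. It is minimal at the interior point $h$, so it is constant. But for $i=n-1$ the single load $1/2$ is useless, and setting it to $0$ strictly lowers the cost. This is a contradiction.

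Now let $k\ge3$. Put $L=\Lambda f^{h-1}$ and $\pi_s=\binom\ell sp^sf^{\ell-s}$. We may raise the $\ell$ small loads to $1/(k-1)$, lower them to $1/(k+1)$, or lower one full replica to $1/k$. None of these moves is profitable, so
\begin{equation}\label{eq:moves}
Lf\pi_{k-1}\le\ell d_{k-1},\qquad
Lf\pi_k\ge\ell d_k,\qquad
\sum_{s=1}^{k-1}d_s\le\sum_{s=1}^{k-1}y_sd_s,
\end{equation}
where $y_s=Lp\,\pi_{s-1}/d_s$. We have $\pi_{s-1}/\pi_s=\frac fp\cdot\frac s{\ell-s+1}$. Hence the first two inequalities of~\eqref{eq:moves} imply
\[
y_{k-1}\le\frac{\ell(k-1)}{\ell-k+2},\qquad
\frac fp\cdot\frac{d_k}{d_{k-1}}\le\frac{\ell-k+1}k .
\]
The sequence $d_s=\alpha\int_0^1(s+x)^{-\alpha-1}dx$ is log-convex, so $d_{s+1}/d_s$ is nondecreasing. For $1\le s\le k-2$ it follows that
\[
\frac{y_s}{y_{s+1}}=\frac fp\cdot\frac s{\ell-s+1}\cdot\frac{d_{s+1}}{d_s}
\le\frac sk\cdot\frac{\ell-k+1}{\ell-s+1}
\le\frac s{s+2}\cdot\frac{\ell-s-1}{\ell-s+1}.
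\]
Let $w_s=\frac1{s(s+1)}$. On $1\le s\le k-1$, the last display shows that $y_s$ is strictly increasing and that $w_sy_s(\ell-s)(\ell-s+1)$ is nondecreasing. The latter is at most $\ell(\ell-k+1)/k$ at $s=k-1$. Therefore
\[
\sum_{s=1}^{k-1}w_sy_s\le\frac{\ell(\ell-k+1)}k\sum_{s=1}^{k-1}\frac1{(\ell-s)(\ell-s+1)}
=\frac{k-1}k=\sum_{s=1}^{k-1}w_s .
\]
The ratio $d_s/w_s$ is the slope of the chord of $x^\alpha$ over $[\frac1{s+1},\frac1s]$, so it is strictly decreasing. Chebyshev's sum inequality with weights $w_s$ is strict here, since there are at least two terms. It gives
\[
\sum_{s=1}^{k-1}y_sd_s<\frac{\sum_{s=1}^{k-1}w_sy_s}{\sum_{s=1}^{k-1}w_s}\,\sum_{s=1}^{k-1}d_s\le\sum_{s=1}^{k-1}d_s,
\]
which contradicts the third inequality of~\eqref{eq:moves}.
\end{proof}

\subsection{Can the hypotheses be weakened?}

It was observed in~\cite{BDR} that better approximation ratios are available for energy than for the total load, which is the case $\alpha=1$. For exchangeable failures, the next theorem locates the exponent at which the structure of the problem changes. It also shows that Theorem~\ref{th:struct}(ii) does not extend to all exchangeable laws.

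\begin{theorem}\label{th:sharp}
Let $\ph(x)=x^\alpha$ with $\alpha\ge1$, let $\Estat=0$, and let $m$ be large enough in terms of $\alpha$.
\begin{enumerate}
\item[\textup{(i)}] There are an exchangeable law and a fine for which no homogeneous allocation is optimal for \textsc{BestCost}.
\item[\textup{(ii)}] If $\alpha<\beta$, there are an exchangeable law and a fine for which no canonical allocation is optimal.
\end{enumerate}
In particular, among powers with $\alpha\ge1$, inequality~\eqref{eq:main} and Theorem~\ref{th:eq} hold exactly when $\alpha\ge\beta$.
\end{theorem}

\begin{proof}
Take $s_0=1$ for (i) and $s_0=2$ for (ii). In both cases
\[
\sum_{s\ge s_0}sd_s=s_0^{1-\alpha}+\sum_{s>s_0}s^{-\alpha}>1,
\]
where the sums may be infinite. Fix $K$ with $\delta=\sum_{s=s_0}^{K-1}sd_s-1>0$, and fix an integer $h>K/\delta$. Define $\Lambda$ and an exchangeable law with $s_0\le|\Alive|\le K$ by
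\[
\Lambda\,\Prob(|\Alive|=s)=md_s\quad(s_0\le s<K),\qquad
\Lambda\,\Prob(|\Alive|=K)=2m\binom mK .
\]
Call an allocation \emph{safe} if any $K$ machines meet the demand. An unsafe allocation costs at least $2m$. A safe one, with loads $a=(a_1,\dots,a_m)$, costs
\[
\sum_ja_j^\alpha+m\sum_{s=s_0}^{K-1}d_s\,\Prob(\tau(a)>s).
\]
The allocation $\C(h,m-h,K)$ is safe, and it has $\Prob(\tau\le s)=hs/m+O(m^{-2})$ for $s<K$. Its cost is at most $ms_0^{-\alpha}-h\delta+O(1/m)$, which is below $ms_0^{-\alpha}-K$ for large $m$.

A safe homogeneous allocation with load $x$ uses more than $m-K$ machines, and $k=\lceil1/x\rceil$ satisfies $k\le\tau\le K$. Its cost is at least
\[
(m-K)k^{-\alpha}+m(s_0^{-\alpha}-k^{-\alpha})_+\ge ms_0^{-\alpha}-K .
\]
So, for both values of $s_0$, an optimum is safe and not homogeneous. This proves (i).

For (ii), a canonical optimum would have a full replica and at least $k$ loads $1/k$, with $2\le k<\infty$. If $z$ machines have load $0$, safety gives $z+k\le K$. Lower one full replica to $1-1/K$. This saves energy at least $1/K$. As $1/k\ge1/K$, the only sets that cease to meet the demand consist of this machine and of machines with load $0$. There are at most $2^K$ such sets, all of size less than $K$. A singleton has probability $0$, and a set of size $s\ge2$ adds $md_s/\binom ms=O(1/m)$ to the expected fine. For large $m$ the cost strictly decreases, a contradiction.
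\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{\textsc{BestCost} and \textsc{RandEnergy}}

The input consists of $\Estat$, the values $\ph(1/k)$ for $k\le m$, the law of $|\Alive|$, and either $\Lambda$ or $\Rel$. We count arithmetic operations and comparisons.

\begin{theorem}\label{th:alg}
Let $\ph$ be admissible and let failures be exchangeable. Then \textsc{BestCost} can be solved exactly in $O(m^3)$ operations. When feasible, \textsc{RandEnergy} has an optimum supported on at most two canonical allocations, which can be found in $O(m^3\log m)$ operations.

If failures are independent and $\ph(x)=x^\alpha$ with $\alpha>\beta$, these allocations are homogeneous, and the bounds become $O(m^2)$ and $O(m^2\log m)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:eq}, both problems may be restricted to the $O(m^3)$ canonical allocations. Let $Q(u,v)$ be the probability that $u$ specified machines survive and $v$ other specified machines fail. The relations
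\[
Q(u,m-u)=\Prob(|\Alive|=u)\Big/\binom mu,\qquad Q(u,v)=Q(u+1,v)+Q(u,v+1)\quad(u+v<m)
\]
give all these numbers in $O(m^2)$ operations. Then
\[
F(\C(h,\ell,k))=\sum_{s=0}^{\min(k-1,\ell)}\binom\ell s\,Q(s,h+\ell-s),
\]
so prefix sums give all the points $(F,E)$ in $O(m^3)$ operations. \textsc{BestCost} is solved by scanning them. \textsc{RandEnergy} asks for a lowest point of their convex hull with $F\le\Rel$. Such a point lies on the lower boundary, so it is a mixture of at most two of them, and a planar convex hull computation finds it.

By linear programming duality, there is $\Lambda\ge0$ such that every allocation in this optimal mixture minimizes $E+\Lambda F$ among canonical allocations, hence among all allocations. In the independent case, Theorem~\ref{th:struct} therefore restricts both problems to the $O(m^2)$ canonical allocations with $h=0$ or $k=\infty$.
\end{proof}

\subsection{\textsc{BestEnergy} without shutdown}

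The value of \textsc{RandEnergy} is a lower bound for \textsc{BestEnergy}. It is attained whenever $\Rel=F(A)$ for an optimum $A$ of \textsc{BestCost}. We end with an explicit family of levels at which equal loads are exactly optimal for the deterministic problem.

\begin{theorem}\label{th:det}
Let failures be independent and $\ph(x)=x^\alpha$ with $\alpha>\beta$. Put $F_k=\Prob(|\Alive|<k)$. If $m^{1/\alpha}<k\le m$ and $F_k\le1/k$, then the load $1/k$ on every machine is the unique optimum of $\textsc{BestEnergy}(F_k)$ without shutdown.
\end{theorem}

\begin{proof}
Note that $k\ge2$. Let $\pi_s=\Prob(|\Alive|=s)$, $\rho_s=\pi_s/d_s$ and $\lambda=\rho_{k-1}>0$. The sequence $\rho_s$ is log-concave on $\{1,\dots,m\}$ and vanishes afterwards, so it is unimodal. Moreover,
\[
\lambda k^{-\alpha}=\frac{\pi_{k-1}}{(k/(k-1))^\alpha-1}<(k-1)F_k\le1-F_k,
\]
which says that $\sum_{s\ge k}(\pi_s-\lambda d_s)>0$. Thus $\rho_s>\lambda$ for some $s\ge k$. By unimodality, the terms $\pi_s-\lambda d_s$ are nonpositive for $1\le s<k$. For $s\ge k$ they are first nonnegative and then nonpositive, so all their partial sums starting at $k$ are nonnegative. Consequently
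\[
F_i+\lambda i^{-\alpha}\ge F_k+\lambda k^{-\alpha}\qquad(i\in\{1,\dots,m\}\cup\{\infty\}).
\]
Let $A$, with loads $a$, be feasible and have $\sum_ja_j^\alpha\le mk^{-\alpha}$. This bound is below $1$, so all loads are below $1$. With $\tau=\tau(a)$, Theorems~\ref{th:main} and~\ref{th:eq} give
\[
F_k+\lambda k^{-\alpha}\le\E\,[F_\tau+\lambda\tau^{-\alpha}]\le F(A)+\lambda\av(a)\le F_k+\lambda k^{-\alpha}.
\]
So $\av(a)=k^{-\alpha}$, and equality holds in Theorem~\ref{th:main}. Hence all loads equal $1/k$.
\end{proof}

\section{Conclusion and Open Problems}

For one service with fractional loads on identical machines and $\alpha\ge2$, the cost of a contract with a given fine can be computed exactly, under any exchangeable failure law that does not depend on the loads. Under independent failures it is attained only by homogeneous allocations. In that case, unequal loads are needed only when a single deterministic allocation must meet a prescribed failure probability.

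Several questions remain. We have not solved the deterministic problem \textsc{BestEnergy} for every value of $\Rel$. Our optima use whole numbers of instances when $k$ divides the demand, but the general integral case is not covered. The counterexamples for $\alpha<\beta$ use correlated failures, and we do not know whether \textsc{BestCost} always has a homogeneous optimum under independent failures in that range. Finally, our argument does not apply to several services sharing the machines, or to failure rates that depend on the clock frequency.

\end{document}
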